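\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\X}{\mathcal{X}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bX}{\bm{X}}
\newcommand{\bP}{\bm{P}}
\newcommand{\lo}[1]{\underline{#1}}
\newcommand{\up}[1]{\overline{#1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Robustness in distributional dynamic programming\\ via an invariant cone}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Distributional dynamic programming summarizes the random return of a Markov
decision process (MDP) by a few atoms. For two atoms and the $2$-Wasserstein
projection, Achab and Neu proved that the atoms are the worst-case and best-case
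values of a \emph{robust MDP} with a doubled state space. We give a short,
self-contained proof of their theorem under the same hypotheses. All admissible
transition kernels preserve one convex cone, and the Bellman residual of the
atoms lies in that cone. Summing a geometric series then yields the worst-case
and best-case statements together.
\end{abstract}

\section{Introduction}

The subject of this paper is the evaluation of a policy in a Markov decision
process (MDP) when the spread of the return matters as well as its mean. The
\emph{distributional} approach to this problem propagates laws of returns through
the Bellman equation \citep{morimura2010,bellemare2017}, typically after
compressing each law to finitely many atoms \citep{dabney2018}. The \emph{robust}
approach keeps the expected return, and lets an adversary select the transition
kernel \citep{iyengar2005,nilim2005}.

\citet{achab2021} found an exact correspondence between the two. They compress
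each law to two atoms, its lower and upper average values-at-risk (AVaRs), and
split each state into two substates. Their main theorem identifies the atoms of
the fixed point with a worst-case value at one substate and a best-case value at
the other. Their proof derives dual representations of both AVaRs by sorting,
converts the dual variables into kernels, identifies the mean of the atoms with
the classical value function, and then runs two coupled inductions over the
iterates of a Bellman operator. Later work developed deep learning algorithms
based on the same projection \citep{achab2022} and a one-step distributional
framework \citep{achab2023}. We are not aware of a second proof of the theorem.

For an ordinary MDP, optimality is verified in a few lines: the Bellman residual
has a sign, and transition matrices preserve signs. Can the theorem of Achab and
Neu be verified in the same way? The obstacle is that the residual now has
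opposite signs at the two substates, which the dynamics mix. We remove it by
changing the notion of positivity: a function counts as positive if, in every
state, it has mean zero over the two substates and is nonnegative at the lower
one. The constraints on the kernels say precisely that this property is
preserved.

Section~\ref{sec:background} fixes the setting. Section~\ref{sec:main} states and
proves the theorem, and then compares the argument with earlier ones.
Section~\ref{sec:example} works through an example, and
Section~\ref{sec:conclusion} concludes.

\paragraph{Notations.}
We fix $\alpha\in(0,1)$ and put $\beta=1-\alpha$. For functions on a finite set,
$\ip{f}{g}=\sum_s f(s)g(s)$. The Dirac measure at $t$ is $\delta_t$. The quantile
function of a cumulative distribution function (CDF) $F$ is the non-decreasing
map $F^{-1}(\tau)=\inf\{t:F(t)\ge\tau\}$ on $(0,1)$. If $U$ is uniform on
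$(0,1)$, then $F^{-1}(U)$ has CDF $F$ (see Appendix~A).

\section{Background}\label{sec:background}

\subsection{Markov decision processes and robustness}

We consider finite sets of states $\X$ and actions $\A$, a transition kernel
$P(y|x,a)$, real rewards $r(x,a,y)$, a discount factor $\gamma\in[0,1)$, and a
stationary Markovian policy $\pi(a|x)$. The value function of $\pi$ is the
expectation of $\sum_{t\ge0}\gamma^t r(X_t,A_t,X_{t+1})$ given the initial state.

In a robust MDP, the kernel ranges over an \emph{uncertainty set}. The worst-case
value satisfies a Bellman equation when this set is rectangular, that is, a
product over state-action pairs \citep{iyengar2005,nilim2005} or over states
\citep{wiesemann2013}. \citet{grandclement2024} study to what extent
rectangularity is necessary. The set considered below couples the two substates
of each state, and we use none of these results.

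\subsection{Diatomic policy evaluation}

Definitions~\ref{def:op}--\ref{def:set} are those of \citet{achab2021}, in
slightly different notation.

\begin{definition}[\textsc{Diatomic Bellman operator}]\label{def:op}
For $\Q=(Q_1,Q_2):\X\times\A\to\R^2$, let $F_{x,a}$ be the CDF of
\begin{equation}\label{eq:law}
\sum_{y,b}P(y|x,a)\,\pi(b|y)\left(\alpha\,\delta_{r(x,a,y)+\gamma Q_1(y,b)}
+\beta\,\delta_{r(x,a,y)+\gamma Q_2(y,b)}\right).
\end{equation}
The operator $\mathcal{T}^\pi_\alpha$ returns the left and right AVaRs of this law:
\begin{equation}\label{eq:op}
(\mathcal{T}^\pi_\alpha\Q)(x,a)=
\left(\frac1\alpha\int_0^\alpha F_{x,a}^{-1}(\tau)\,d\tau\ ,\
\frac1\beta\int_\alpha^1F_{x,a}^{-1}(\tau)\,d\tau\right).
\end{equation}
\end{definition}

This operator has a unique fixed point $\Q^\pi=(Q_1^\pi,Q_2^\pi)$; the short
argument is recalled in Appendix~A. Since quantile functions are non-decreasing,
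\eqref{eq:op} gives $Q_1^\pi\le Q_2^\pi$.

\begin{definition}[\textsc{Coherence}]\label{def:coh}
The policy $\pi$ is $\alpha$-coherent if, in each state $x$, the pair
$\Q^\pi(x,a)$ is the same for all actions with $\pi(a|x)>0$. This common pair is
written $(V_1^\pi(x),V_2^\pi(x))$.
\end{definition}

\section{Robustness through an invariant cone}\label{sec:main}

\paragraph{The doubled MDP.}
Let $\bX$ consist of a lower substate $\lo x$ and an upper substate $\up x$ for
each $x\in\X$. The reward $r$ and the policy $\pi$ are extended to $\bX$ by
treating both substates of $x$ as $x$. For a transition kernel $\bP$ on $\bX$, we
write $V^\pi_{\bP}$ for the value function of $\pi$. The original dynamics define
probability vectors $p_{x,a}$ on $\bX$ by
\[
p_{x,a}(\lo y)=\alpha P(y|x,a),\qquad p_{x,a}(\up y)=\beta P(y|x,a).
\]

\begin{definition}[\textsc{Dichotomous uncertainty set}]\label{def:set}
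A kernel $\bP$ on $\bX$ belongs to $\Upsilon_\alpha$ if, for all $x,a,y$,
\begin{gather}
\alpha\bP(\cdot|\lo x,a)+\beta\bP(\cdot|\up x,a)=p_{x,a},\tag{U1}\label{U1}\\
\bP(\lo y|\lo x,a)\ge\tfrac\alpha\beta\,\bP(\up y|\lo x,a).\tag{U2}\label{U2}
\end{gather}
\end{definition}

The coordinates $\lo y$ and $\up y$ of \eqref{U1} are the two equality
constraints of the original definition.

\begin{theorem}[\textsc{Robust MDP interpretation}; \citealp{achab2021}]
\label{th:main}
If $\pi$ is $\alpha$-coherent, then for every $x\in\X$,
\[
V_1^\pi(x)=\inf_{\bP\in\Upsilon_\alpha}V^\pi_{\bP}(\lo x)
\qquad\text{and}\qquad
V_2^\pi(x)=\sup_{\bP\in\Upsilon_\alpha}V^\pi_{\bP}(\up x).
\]
A kernel attains the infimum if and only if it attains the supremum, and a single
kernel $\bP^\star\in\Upsilon_\alpha$ attains both for all $x$.
\end{theorem}

\begin{proof}
Define $v:\bX\to\R$ by $v(\lo x)=V_1^\pi(x)$ and $v(\up x)=V_2^\pi(x)$, and
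consider the closed convex cone
\[
\C=\left\{f:\bX\to\R\ :\ \alpha f(\lo x)+\beta f(\up x)=0
\ \text{ and }\ f(\lo x)\ge0\ \text{ for all }x\right\}.
\]
An element of $\C$ is nonnegative at $\lo x$, nonpositive at $\up x$, and
vanishes at both or at neither. It therefore suffices to show that
$V^\pi_{\bP}-v$ lies in $\C$ for every $\bP\in\Upsilon_\alpha$, and is zero for
one of them.

Fix $\bP\in\Upsilon_\alpha$. Let $M(s,s')=\sum_a\pi(a|s)\bP(s'|s,a)$, and let
$\rho(s)$ be the expected first reward from $s$, so that
$V^\pi_{\bP}=\sum_{t\ge0}\gamma^tM^t\rho$. By telescoping,
\begin{equation}\label{eq:series}
V^\pi_{\bP}-v=\sum_{t\ge0}\gamma^tM^te,
\qquad\text{where }e=\rho+\gamma Mv-v .
\end{equation}
So we need only check that $M\C\subseteq\C$, that $e\in\C$, and that $e=0$ for
some kernel in $\Upsilon_\alpha$.

\medskip\noindent(i) \emph{$M$ preserves $\C$.}
Let $f\in\C$. Then $\ip{p_{x,a}}{f}=0$ for all $(x,a)$, so \eqref{U1} gives
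$\alpha(Mf)(\lo x)+\beta(Mf)(\up x)=0$. Since
$f(\up y)=-\frac\alpha\beta f(\lo y)$, condition \eqref{U2} gives
\[
(Mf)(\lo x)=\sum_{a,y}\pi(a|x)
\left(\bP(\lo y|\lo x,a)-\tfrac\alpha\beta\bP(\up y|\lo x,a)\right)f(\lo y)\ge0 .
\]

\noindent(ii) \emph{The residual $e$ lies in $\C$.}
Fix $(x,a)$ and abbreviate
\[
p=p_{x,a},\qquad \ell=\bP(\cdot|\lo x,a),\qquad u=\bP(\cdot|\up x,a),\qquad
z=r(x,a,\cdot)+\gamma v .
\]
By coherence, the law \eqref{eq:law} at $\Q=\Q^\pi$ is the law of $z$ under $p$.
Let $F$ be its CDF and $q=F^{-1}(\alpha)$. By \eqref{U1} we have
$\alpha\ell+\beta u=p$, and in particular $0\le\alpha\ell\le p$. Hence
\begin{align}
\alpha\ip{\ell}{z}+\beta\ip{u}{z}&=\ip{p}{z}=\int_0^1F^{-1}(\tau)\,d\tau
=\alpha Q_1^\pi(x,a)+\beta Q_2^\pi(x,a),\label{eq:mean}\\
\ip{\alpha\ell}{z-q}&\ge\ip{p}{\min(z-q,0)}
=\int_0^\alpha\bigl(F^{-1}(\tau)-q\bigr)d\tau
=\alpha\bigl(Q_1^\pi(x,a)-q\bigr),\label{eq:tail}
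\end{align}
where the inequality holds term by term. As $\ell$ has total mass one,
\eqref{eq:tail} says that $\ip{\ell}{z}\ge Q_1^\pi(x,a)$. Now $e(\lo x)$ and
$e(\up x)$ are the averages over $a\sim\pi(\cdot|x)$ of
$\ip{\ell}{z}-Q_1^\pi(x,a)$ and $\ip{u}{z}-Q_2^\pi(x,a)$. Thus $e\in\C$.

\medskip\noindent(iii) \emph{One kernel has $e=0$.}
Keep the notation of (ii). Since $p(z<q)\le\alpha\le p(z\le q)$, there is
$\theta\in[0,1]$ such that
$\varphi=\mathbf 1_{\{z<q\}}+\theta\,\mathbf 1_{\{z=q\}}$ satisfies
$\ip{p}{\varphi}=\alpha$. For each $(x,a)$, define the probability vectors
\[
\bP^\star(\cdot|\lo x,a)=p\,\varphi/\alpha,\qquad
\bP^\star(\cdot|\up x,a)=p\,(1-\varphi)/\beta .
\]
Condition \eqref{U1} is immediate. Condition \eqref{U2} reads
$P(y|x,a)\varphi(\lo y)\ge P(y|x,a)\varphi(\up y)$. It holds because $\varphi$ is
a non-increasing function of $z$, and $V_1^\pi\le V_2^\pi$ gives
$z(\lo y)\le z(\up y)$. Finally, $\varphi\cdot(z-q)=\min(z-q,0)$, so
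\eqref{eq:tail} is an equality for $\bP^\star$. Its residual vanishes at every
lower substate and lies in $\C$, hence is zero.
\end{proof}

\paragraph{Comparison with earlier arguments.}
The individual tools are classical. Identity \eqref{eq:series} is the telescoping
behind the performance difference lemma \citep{kakade2002}. Inequality
\eqref{eq:tail} and its equality case are the threshold argument of
\citet{neyman1933}, which also underlies the variational formulas for the AVaR
\citep{rockafellar2000,follmer2016}. Deducing optimality from order preservation
is the method of \citet{denardo1967}, extended to general partial orders by
\citet{sargent2023}. The two computations in (i) have counterparts inside the
inductions of \citet{achab2021}, and our $\bP^\star$ differs from their sorting
kernel only in the treatment of ties.

Our contribution is to work with differences of value functions and to order them
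by $\C$. Both inductions, which carry rewards, infima and the classical value
function $V^\pi$ through the iterates, are then replaced by the linear statement
$M\C\subseteq\C$. The function $V^\pi$ never appears, and the identity
$\alpha V_1^\pi+\beta V_2^\pi=V^\pi$ is not needed. The right AVaR requires no
dual representation, since membership in $\C$ already contains the best-case
bound and the coincidence of the optimizers. No particles are sorted, and
\eqref{U2} holds for $\bP^\star$ without a tie-breaking rule.

Because the cone does not depend on the kernel, the adversary gains nothing by
changing the kernel over time.

\begin{corollary}[\textsc{Time-varying kernels}]
The two identities of Theorem~\ref{th:main} remain true when the infimum and
supremum range over sequences $(\bP_t)_{t\ge0}$ in $\Upsilon_\alpha$, with
$\bP_t$ used at time $t$.
\end{corollary}

\begin{proof}
Let $M_t$ and $e_t$ be the matrix and the residual of $\bP_t$. The same
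telescoping shows that the value function minus $v$ equals
$\sum_{t\ge0}\gamma^tM_0\cdots M_{t-1}e_t$, which lies in $\C$ by (i) and (ii).
It is zero for the constant sequence $\bP^\star$.
\end{proof}

\section{Numerical illustration}\label{sec:example}

The following example shows the threshold kernel, and also shows that the sign
condition \eqref{U2} used in step (i) cannot be dropped. Take $\alpha=\frac13$,
$\gamma=\frac12$, one action, and four states $x,y,g,h$, with $g$ and $h$
absorbing and
\[
P(y|x)=P(g|x)=\tfrac12,\qquad P(g|y)=\tfrac13,\qquad P(h|y)=\tfrac23 .
\]
The transitions $x\to g$ and $y\to g$ pay $1$, and all others pay $0$. Then
$V_1^\pi(y)=0$ and $V_2^\pi(y)=\frac12$, so the law \eqref{eq:law} at $x$ is
$\frac16\delta_0+\frac13\delta_{1/4}+\frac12\delta_1$. Hence $q=\frac14$,
$\theta=\frac12$,
$\bP^\star(\cdot|\lo x)=\frac12\delta_{\lo y}+\frac12\delta_{\up y}$ and
$V_1^\pi(x)=\frac18$.

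Now let the substates of $g$ and $h$ be absorbing, and set
\begin{align*}
\bP(\cdot|\lo x)&=\delta_{\up y},&
\bP(\cdot|\up x)&=\tfrac14\delta_{\lo y}+\tfrac14\delta_{\lo g}
+\tfrac12\delta_{\up g},\\
\bP(\cdot|\lo y)&=\tfrac13\delta_{\lo g}+\tfrac23\delta_{\up g},&
\bP(\cdot|\up y)&=\tfrac13\delta_{\lo h}+\tfrac23\delta_{\up h}.
\end{align*}
This kernel satisfies \eqref{U1}, and violates \eqref{U2} only for the transition
from $x$ to $y$. No reward is ever collected from $\lo x$, so
$V^\pi_{\bP}(\lo x)=0<V_1^\pi(x)$.

\section{Conclusion}\label{sec:conclusion}

We have proved the theorem of \citet{achab2021} by the usual verification
argument of dynamic programming, with the cone $\C$ in place of the nonnegative
functions. The proof concerns two atoms, as does the theorem. For more atoms, a
natural candidate for $\C$ is the cone of functions whose weighted partial sums
over the substates of each state are nonnegative and end at zero. We have not
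pursued this extension here.

\appendix
\section*{Appendix A. Two standard prerequisites}

\paragraph{Quantile transform.}
A CDF is non-decreasing and right-continuous, so $F^{-1}(\tau)\le t$ if and only
if $\tau\le F(t)$. For $U$ uniform on $(0,1)$, the event $F^{-1}(U)\le t$
therefore has probability $F(t)$. Consequently, if $z$ has CDF $F$ under $p$,
then $\ip{p}{\psi(z)}=\int_0^1\psi(F^{-1}(\tau))\,d\tau$ for every function
$\psi$. This is used with $\psi(t)=t$ in \eqref{eq:mean}, and with
$\psi(t)=\min(t-q,0)$ in \eqref{eq:tail}, where $F^{-1}\le q$ on $(0,\alpha]$ and
$F^{-1}\ge q$ on $[\alpha,1)$.

\paragraph{The fixed point is well defined.}
Changing $\Q$ by at most $c$ in supremum norm moves every atom of \eqref{eq:law}
by at most $\gamma c$ and leaves its weight unchanged. The new CDF $G$ then
satisfies $F_{x,a}(t-\gamma c)\le G(t)\le F_{x,a}(t+\gamma c)$ for all $t$, so
$|G^{-1}-F_{x,a}^{-1}|\le\gamma c$. By \eqref{eq:op}, $\mathcal{T}^\pi_\alpha$ is
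a $\gamma$-contraction, as \citet{achab2021} also show, and Banach's theorem
gives a unique fixed point.

\begin{thebibliography}{99}

\bibitem[Achab and Neu(2021)]{achab2021}
M.~Achab and G.~Neu.
Robustness and risk management via distributional dynamic programming.
arXiv:2112.15430, 2021.

\bibitem[Achab et~al.(2022)]{achab2022}
M.~Achab, R.~Alami, Y.~A. Dahou Djilali, K.~Fedyanin, E.~Moulines, and M.~Panov.
Distributional deep Q-learning with CVaR regression.
\emph{NeurIPS Deep Reinforcement Learning Workshop}, 2022.

\bibitem[Achab et~al.(2023)]{achab2023}
M.~Achab, R.~Alami, Y.~A. Dahou Djilali, K.~Fedyanin, and E.~Moulines.
One-step distributional reinforcement learning. arXiv:2304.14421, 2023.

\bibitem[Bellemare et~al.(2017)]{bellemare2017}
M.~G. Bellemare, W.~Dabney, and R.~Munos.
A distributional perspective on reinforcement learning. \emph{ICML}, 2017.

\bibitem[Dabney et~al.(2018)]{dabney2018}
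W.~Dabney, M.~Rowland, M.~G. Bellemare, and R.~Munos.
Distributional reinforcement learning with quantile regression. \emph{AAAI}, 2018.

\bibitem[Denardo(1967)]{denardo1967}
E.~V. Denardo.
Contraction mappings in the theory underlying dynamic programming.
\emph{SIAM Review}, 9(2):165--177, 1967.

\bibitem[F\"ollmer and Schied(2016)]{follmer2016}
H.~F\"ollmer and A.~Schied.
\emph{Stochastic Finance: An Introduction in Discrete Time}.
De Gruyter, 4th edition, 2016.

\bibitem[Grand-Cl\'ement et~al.(2024)]{grandclement2024}
J.~Grand-Cl\'ement, N.~Si, and S.~Wang.
Dynamic programming-compatible uncertainty sets in robust Markov decision
processes. arXiv:2411.08435, 2024.

\bibitem[Iyengar(2005)]{iyengar2005}
G.~N. Iyengar. Robust dynamic programming.
\emph{Mathematics of Operations Research}, 30(2):257--280, 2005.

\bibitem[Kakade and Langford(2002)]{kakade2002}
S.~Kakade and J.~Langford.
Approximately optimal approximate reinforcement learning. \emph{ICML}, 2002.

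\bibitem[Morimura et~al.(2010)]{morimura2010}
T.~Morimura, M.~Sugiyama, H.~Kashima, H.~Hachiya, and T.~Tanaka.
Nonparametric return distribution approximation for reinforcement learning.
\emph{ICML}, 2010.

\bibitem[Neyman and Pearson(1933)]{neyman1933}
J.~Neyman and E.~S. Pearson.
On the problem of the most efficient tests of statistical hypotheses.
\emph{Philosophical Transactions of the Royal Society A}, 231:289--337, 1933.

\bibitem[Nilim and El~Ghaoui(2005)]{nilim2005}
A.~Nilim and L.~El~Ghaoui.
Robust control of Markov decision processes with uncertain transition matrices.
\emph{Operations Research}, 53(5):780--798, 2005.

\bibitem[Rockafellar and Uryasev(2000)]{rockafellar2000}
R.~T. Rockafellar and S.~Uryasev.
Optimization of conditional value-at-risk.
\emph{Journal of Risk}, 2(3):21--41, 2000.

\bibitem[Sargent and Stachurski(2023)]{sargent2023}
T.~J. Sargent and J.~Stachurski.
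Dynamic programs on partially ordered sets. arXiv:2308.02148, 2023.

\bibitem[Wiesemann et~al.(2013)]{wiesemann2013}
W.~Wiesemann, D.~Kuhn, and B.~Rustem.
Robust Markov decision processes.
\emph{Mathematics of Operations Research}, 38(1):153--183, 2013.

\end{thebibliography}

\end{document}
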